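\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Multiobjective Acceleration with a Vanishing Normalized Gradient:\\ Little-$o$ Rates and Point Convergence}
\author{Claude}
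\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex multiobjective optimization in $\R^n$, Yin [arXiv:2507.20183] introduced an accelerated flow and an algorithm in which a normalized gradient corrects the momentum. The rate obtained there for the algorithm is $O(\ln^2k/k^2)$, and the rate for the corresponding flow is $O(\ln^2t/t^2)$. We remove the logarithms. Without further assumptions, and for all parameters considered by Yin, we prove the worst-case rates $O(1/t^2)$ and $O(1/k^2)$, and we show that the trajectories and the iterates converge to weakly Pareto optimal solutions. If the damping parameter satisfies $\alpha>3$, as it does whenever the correction is present, the rates improve to $o(1/t^2)$ and $o(1/k^2)$. The worst-case constants depend on $n$. We also give dimension-free bounds with a single logarithm. The proofs combine Lyapunov analysis with two inequalities for nested convex sets.
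\end{abstract}

\section{Introduction}
Our subject is the unconstrained multiobjective problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top,\tag{MOP}
\end{equation}
with convex objectives whose gradients are Lipschitz continuous. We study the asymptotic behavior of an accelerated flow and of an accelerated method for \eqref{MOP}. All rates refer to the merit function $\varphi$ of Tanabe et al.\ \cite{TFYmerit}, which equals $f-\min f$ when $m=1$.

\subsection{Accelerated methods and flows for several objectives}
Let $\cC(x)=\conv\{\nabla f_1(x),\dots,\nabla f_m(x)\}$ and $u(x)=\proj_{\cC(x)}(0)$. Then $-u(x)$ is the steepest descent direction of Fliege and Svaiter \cite{FS}. Sonntag and Peitz \cite{SPflow} extended the equation of Su et al.\ \cite{SBC} to the system
\begin{equation}\label{MAVD}
\frac\alpha t\dot x(t)+\proj_{\cC(x(t))+\ddot x(t)}(0)=0.\tag{MAVD}
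\end{equation}
They proved the rate $O(1/t^2)$ for $\alpha\ge3$ and convergence of the trajectories for $\alpha>3$. Methods with rate $O(1/k^2)$ are given in \cite{SPalg,TFYacc}.

Point convergence at $\alpha=3$ was settled for $m=1$ by Jang and Ryu \cite{JR} and by Bo\c t et al.\ \cite{BFN}, and then for general $m$ by Yin \cite{YinPoint}. For $\alpha>3$, the rate $o(1/k^2)$ of Attouch and Peypouquet \cite{AP} also has a multiobjective counterpart; see Huang \cite{Huang} and the references there. None of these works includes a normalized gradient term.

\subsection{Search direction correction}
Wang et al.\ \cite{WJW} corrected the momentum of Nesterov's method by a multiple of the normalized gradient. For $m=1$ and without restarts, they obtained the rates $O(1/t^2)$ and $O(1/k^2)$. Yin \cite{Yin} carried this idea over to \eqref{MOP}. For $\alpha\ge\beta\ge3$, $p\ge1$ and $t\ge t_0\ge1$, the resulting flow is
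\begin{equation}\label{MAVNG}
\frac\alpha t\dot x+\proj_{\cC(x)+r+\ddot x}(0)=0,\qquad
r=\frac{\alpha-\beta}{t^p}\|\dot x\|\frac{u(x)}{\|u(x)\|}.\tag{MAVNG}
\end{equation}
The algorithm corresponds to $p=1$ and $\beta=3$. With $\Delta_k=x_k-x_{k-1}$, it reads\footnote{We place the stepsize $s$ inside the projection, as in the quadratic subproblem of \cite[Algorithm 1]{Yin}.}
\begin{equation}\label{MFISC}
\left\{\begin{aligned}
\pi_k&=\frac{k-1}{k+\alpha-1}\Delta_k-\frac{\alpha-3}{k+\alpha-1}\|\Delta_k\|\frac{u(x_k)}{\|u(x_k)\|},\\
y_k&=x_k+\pi_k,\qquad x_{k+1}=y_k-\proj_{s\cC(y_k)}(\pi_k).
\end{aligned}\right.\tag{MFISC}
\end{equation}
The results of \cite{Yin} for these two schemes are listed in Table~\ref{tab}.

\subsection{Motivation}
In the experiments of \cite{Yin}, \eqref{MFISC} is usually faster than the method without correction, but its guarantees are weaker. There are two obstacles to improving them.
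\begin{itemize}
\item[(i)] The correction adds a multiple of $\|\dot x\|\ip{u(x)}{z-x}/\|u(x)\|$ to the derivative of the Lyapunov function anchored at $z$. If $m=1$ and $z$ is a minimizer, this term is nonpositive. If $m\ge2$, an objective may fall below its limiting value, and the sign is lost. Estimating the term by its absolute value produces the factor $\ln^2t$.
\item[(ii)] When $p=1$, $\beta=3$ and $\dot x$ points along $-u(x)$, the correction lowers the damping from $\alpha/t$ to the critical value $3/t$. The Lyapunov function then gives no bound on $\int t\|\dot x\|^2dt$, on which the usual proofs of little-$o$ rates rely.
\end{itemize}
For (i), we show that the part of the trajectory on which the sign may be wrong has finite length. For (ii), we show that a trajectory confined to a small ball cannot travel far while staying almost aligned with $-u(x)$.

\subsection{Contributions}
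\begin{itemize}
\item For all $\alpha\ge\beta\ge3$ and $p\ge1$, the trajectories of \eqref{MAVNG} satisfy $\varphi(x(t))=O(1/t^2)$ and converge to weakly Pareto optimal solutions (Theorem~\ref{thm:flow}). For $\alpha>3$ the rate is $o(1/t^2)$ (Theorem~\ref{thm:flow-o}).
\item The same statements hold for \eqref{MFISC} (Theorems~\ref{thm:alg} and \ref{thm:alg-o}), and the worst-case order $1/k^2$ is exact (Remark~\ref{rem:sharp}). To our knowledge, the little-$o$ rate for this method is new even when $m=1$.
\item The constants in the $O(1/t^2)$ and $O(1/k^2)$ bounds depend on $n$. We also prove the bounds $O(\ln t/t^2)$ and $O(\ln k/k^2)$ with constants independent of $n$.
\item In all these results, $u/\|u\|$ may be replaced by any nonnegative combination of the gradients of norm at most one. Thus the correction does not require a second quadratic program in each iteration.
\end{itemize}

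\begin{table}[ht]
\centering
\caption{Comparison for $\alpha>3$ and $3\le\beta\le\alpha$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Yin \cite{Yin}}&\multicolumn{2}{c}{This paper}\\
&Rate&Point convergence&Rate&Point convergence\\
\midrule
\eqref{MAVNG}, $p>1$&$O(1/t^2)$&if $\alpha>\beta>3$&$o(1/t^2)$&$\checkmark$\\
\eqref{MAVNG}, $p=1$&$O(\ln^2t/t^2)$&--&$o(1/t^2)$&$\checkmark$\\
\eqref{MFISC}&$O(\ln^2k/k^2)$&--&$o(1/k^2)$&$\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting and states a convergence principle. We apply it to the flow in Section~\ref{sec:flow} and to the algorithm in Section~\ref{sec:alg}. Appendix~\ref{app:aux} contains the geometric lemmas, and Appendix~\ref{app:principle} proves the principle. The appendices do not depend on Sections~\ref{sec:flow} and \ref{sec:alg}.

\section{Preliminary}\label{sec:pre}
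\subsection{Notation}
The norm is Euclidean, inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)^\top$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $C_n$ to stress a dependence on the dimension. The admissible corrections at $x$ form the set
\[
\cN(x)=\Big\{e=\sum_{i=1}^m\theta_i\nabla f_i(x):\ \theta\ge0,\ \|e\|\le1\Big\}.
\]

\subsection{Pareto optimality and merit function}
A point $x$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$. Put
\[
\sigma(x,z)=\min_{i}\big(f_i(x)-f_i(z)\big),\qquad \varphi(x)=\sup_{z\in\R^n}\sigma(x,z).
\]
The function $\varphi$ is nonnegative and lower semicontinuous, and its zeros are the weakly Pareto optimal points \cite{TFYmerit}. By convexity of the objectives, $\sigma(x,\cdot)$ is concave and
\begin{equation}\label{sign}
\ip g{x-z}\ge\sigma(x,z)\quad(g\in\cC(x)),\qquad
\ip e{x-z}\ge0\quad(e\in\cN(x),\ \sigma(x,z)\ge0).
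\end{equation}

\subsection{Assumption}
Throughout, $x_0$ is the initial point, $\alpha\ge3$ and $\gamma=\alpha-3$. We make the following standing assumption, which is implied by those of \cite{Yin}.

\begin{assum}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. The level set $\cL=\{x:F(x)\le F(x_0)\}$ is bounded, with diameter at most $R>0$.
\end{assum}

\begin{lem}\label{lem:merit}
For $x\in\cL$ we have $\varphi(x)=\max_{z\in\cL}\sigma(x,z)\le LR^2/2$.
\end{lem}
\begin{proof}
We have $\sigma(x,x)=0$, and $\sigma(x,z)\ge0$ implies $z\in\cL$. So the supremum is attained at some $z\in\cL$. There is an $i$ with $\ip{\nabla f_i(z)}{x-z}\le0$, since otherwise a small step from $z$ away from $x$ would decrease every objective. For this $i$, $f_i(x)-f_i(z)\le LR^2/2$.
\end{proof}

\subsection{A convergence principle}\label{sec:principle}
After a logarithmic change of time, the flow and the algorithm have a common structure. Let $X:[0,\infty)\to\R^n$ be a locally Lipschitz curve whose range has diameter at most $R$. Let $v$ be a function on $[0,\infty)$ with $v=X'$ almost everywhere, and let $H\ge0$ be measurable and locally bounded. Define
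\begin{equation}\label{EG}
E_z=H+2\ip v{X-z}+\|X-z\|^2,\qquad G(\tau)=e^{-\tau}R^2+\int_0^\tau e^{\tau'-\tau}H(\tau')\,d\tau'.
\end{equation}
For $a<b$, put $\lambda=\lambda(a,b)=1-e^{a-b}$, and let $[h]_a^b=\lambda^{-1}\int_a^be^{\tau-b}h(\tau)\,d\tau$ denote the weighted mean of a function $h$. Integrating the derivative of $e^\tau\|X-z\|^2$ gives
\begin{align}
\lambda[E_z]_a^b&=\lambda[H]_a^b+\|X(b)-z\|^2-(1-\lambda)\|X(a)-z\|^2,\label{av1}\\
G(b)+\|X(b)-z\|^2&=(1-\lambda)\big(G(a)+\|X(a)-z\|^2\big)+\lambda[E_z]_a^b.\label{av2}
\end{align}

Let $\cB\subset[0,\infty)$ be a closed set. It will contain the times at which the correction may have the wrong sign, up to a summable error. Let $Z(\tau)$ be the closed convex hull of $X(\cB\cap[\tau,\infty))$ together with the limit points of $X$ at infinity. For a constant $\Gamma\ge1$, put
\[
\ell(a,b)=\int_{\cB\cap[a,b]}\|v\|\,d\tau,\qquad \eta(\tau)=\Gamma Re^{-\tau/\Gamma}.
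\]
We consider three conditions.
\begin{itemize}
\item[(H1)] $H+\|v\|^2\le\Gamma G$ on $[0,\infty)$.
\item[(H2)] $\sqrt H\le\Gamma\|v\|+\eta$ on $\cB$.
\item[(H3)] There are nonnegative measures $\mu$ and $\nu$, with $\mu$ carried by $\cB$, such that for all $a\le b$ we have $\mu([a,b))\le\Gamma\ell(a,b)+\eta(a)$, $\nu([a,\infty))\le\eta(a)^2$, and
\[
E_z(b)\le E_z(a)+\int_{[a,b)}\|X-z\|\,d\mu+\nu([a,b))\qquad\text{for all }z\in Z(b).
\]
\end{itemize}

\begin{thm}\label{thm:principle}
Under {\rm(H1)--(H3)}, we have $\ell(0,\infty)\le CR$ and $H\le CR^2$, where $C$ depends only on $n$ and $\Gamma$. Moreover, $X(\tau)$ and $H(\tau)$ converge as $\tau\to\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:principle}.
\end{proof}

\section{Asymptotic analysis of the flow}\label{sec:flow}
Let $x\in C^1([t_0,\infty),\R^n)$ have a locally absolutely continuous derivative and satisfy
\begin{equation}\label{CP}
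\frac\alpha t\dot x+\proj_{\cC(x)+\frac\gamma t\|\dot x\|e+\ddot x}(0)=0\quad\text{a.e.},\qquad x(t_0)=x_0,\quad\dot x(t_0)=0,\tag{CP}
\end{equation}
where $e$ is measurable and $e(t)\in\cN(x(t))$ for all $t$. For $\gamma>0$, the choice $e=\frac{\alpha-\beta}\gamma t^{1-p}u(x)/\|u(x)\|$ gives \eqref{MAVNG}. For $\gamma=0$, both systems reduce to \eqref{MAVD}. By \cite[Section 3]{Yin}, a maximal solution of \eqref{MAVNG} either exists for all times or reaches a weakly Pareto optimal point in finite time. As in that paper, we study the first case.

Put $w=\dot x+\|\dot x\|e$ and $\delta=t^{-1}(\alpha\|\dot x\|^2+\gamma\|\dot x\|\ip e{\dot x})$. Since $\|e\|\le1$,
\begin{equation}\label{delta}
3\|\dot x\|^2+\frac\gamma2\|w\|^2\le t\delta\le2\alpha\|\dot x\|^2.
\end{equation}
Define
\begin{gather*}
D(t)=\int_t^\infty\delta(t')\,dt',\qquad M=D-\tfrac12\|\dot x\|^2,\\
\cE_z=t^2D+2t\ip{\dot x}{x-z}+(\alpha-1)\|x-z\|^2.
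\end{gather*}
Up to a constant factor, $\cE_z$ is the Lyapunov function of \cite{WJW,Yin}, with the remaining dissipation $D$ in place of $\sigma(x,z)+\frac12\|\dot x\|^2$. Until Theorem~\ref{thm:flow-o}, the constants $c,C$ depend only on $\alpha$.

\begin{lem}\label{lem:energy}
We have $x(t)\in\cL$ and $D(t_0)<\infty$, and $F(x(t))-M(t)\mathbf1$ is nonincreasing. In particular,
\begin{equation}\label{future}
\sigma(x(t),x(t'))\ge M(t)-M(t')\qquad(t\le t').
\end{equation}
For every $z\in\R^n$ and almost every $t$,
\begin{equation}\label{lyap}
\dot\cE_z\le2t\big(M-\sigma(x,z)\big)-\frac\gamma2t\|w\|^2-2\gamma\|\dot x\|\ip e{x-z}.
\end{equation}
\end{lem}
\begin{proof}
By the characterization of the projection, $g=-\ddot x-\frac\alpha t\dot x-\frac\gamma t\|\dot x\|e$ belongs to $\cC(x)$, and $\ip{\nabla f_i(x)}{\dot x}\le\ip g{\dot x}$ for all $i$. Hence, as in \cite{SPflow,Yin}, $\frac d{dt}\big(f_i(x)+\frac12\|\dot x\|^2\big)\le-\delta$. The first assertions follow because $\dot x(t_0)=0$ and $\cL$ is compact. Next,
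\[
\dot\cE_z=2tM+3t\|\dot x\|^2-t^2\delta-2t\ip g{x-z}-2\gamma\|\dot x\|\ip e{x-z},
\]
and \eqref{lyap} follows from \eqref{sign} and \eqref{delta}.
\end{proof}

The next lemma shows that $D$ controls the speed and the merit function. A similar estimate for methods without correction is \cite[Lemma 4.5]{Huang}.

\begin{lem}\label{lem:window}
Let $t\ge2t_0$ and $q=t\sqrt{D(t/2)}$. Then $t\|\dot x(t)\|\le Cq$ and $t^2\varphi(x(t))\le Cq(q+R)$.
\end{lem}
\begin{proof}
By \eqref{delta}, $\int_{t/2}^tt'\|\dot x(t')\|^2dt'\le q^2/3$. So the trajectory has length at most $Cq$ on $[t/2,t]$, and there are $t_1\in[t/2,2t/3]$ and $t_2\in[5t/6,t]$ with $t_j\|\dot x(t_j)\|\le Cq$. Consequently $|\cE_z(t_1)-\cE_z(t_2)|\le Cq(q+\|x(t)-z\|)$. Integrate \eqref{lyap} over $[t_1,t_2]$. Since $\sigma(x,z)-M$ is nonincreasing, we obtain
\[
t^2\big(\sigma(x(t),z)+\tfrac12\|\dot x(t)\|^2-D(t)\big)\le Cq\big(q+\|x(t)-z\|\big).
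\]
Note that $t^2D(t)\le q^2$. Take $z=x(t)$ for the first claim, and maximize over $z\in\cL$ for the second.
\end{proof}

\begin{thm}\label{thm:flow}
Let $\alpha\ge3$, let $x$ solve \eqref{CP}, and put $R_0^2=(1+Lt_0^2)R^2$. Then
\[
\varphi(x(t))+\|\dot x(t)\|^2\le\min\Big\{C_n,\ C\Big(1+\ln\frac t{t_0}\Big)\Big\}\frac{R_0^2}{t^2}\qquad(t\ge t_0),
\]
where $C$ depends only on $\alpha$, and $C_n$ only on $\alpha$ and $n$. Moreover, $x(t)$ converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{thm}
\begin{proof}
Lemma~\ref{lem:window} gives $M(t)\to0$. By \eqref{future}, every limit point $z$ of $x$ therefore satisfies
\begin{equation}\label{anchor}
\sigma(x(t),z)\ge M(t).
\end{equation}
Thus $D(t_0)=M(t_0)\le\varphi(x_0)\le LR^2/2$. Also $\frac12\|\dot x(t)\|^2\le\sigma(x_0,x(t))\le LR^2/2$. Together with Lemma~\ref{lem:merit}, this proves the stated bound for $t\le4t_0$.

Set
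\[
\tau=(\alpha-1)\ln\frac t{t_0},\qquad X(\tau)=x(t),\qquad v=\frac{t\dot x}{\alpha-1},\qquad H=\frac{t^2D}{\alpha-1},
\]
and use $R_0$ in place of $R$ in Section~\ref{sec:principle}. Then $E_z=\cE_z/(\alpha-1)$. Condition (H1) holds for $t\le4t_0$ by the bounds just obtained. For $t\ge4t_0$, Lemma~\ref{lem:window} gives $H+\|v\|^2\le Ct^2D(t/2)$, while $H\ge ct^2D(t/2)$ at all times in $[t/4,t/2]$. So (H1) holds there too.

Let $z$ be a limit point. Substituting $\|\dot x\|e=w-\dot x$ in \eqref{lyap} and using \eqref{anchor}, we find
\[
\frac d{dt}\big(\cE_z-\gamma\|x-z\|^2\big)\le-\frac\gamma2t\|w\|^2+2\gamma R\|w\|\le\frac{2\gamma R^2}t.
\]
Hence $E_z\le CR_0^2(1+\tau)$. By \eqref{av2} and (H1), $G$ and $H$ obey a bound of the same form. Lemma~\ref{lem:window} now gives the logarithmic estimate.

Next, let $\cB$ be the set of those $\tau$ at which $M\le0$. Then (H2) holds. By \eqref{future} and concavity, \eqref{anchor} holds up to time $b$ for every $z\in Z(b)$. Outside $\cB$, the last term of \eqref{lyap} is then nonpositive by \eqref{sign}. This proves (H3) with $\nu=0$ and $d\mu=\frac{2\gamma}{\alpha-1}1_\cB\|v\|\,d\tau$.

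Theorem~\ref{thm:principle} shows that $t^2D\le C_nR_0^2$ and that $x(t)$ converges. Lemma~\ref{lem:window} gives the remaining estimate. The limit is a zero of $\varphi$ by lower semicontinuity.
\end{proof}

\begin{thm}\label{thm:flow-o}
If $\alpha>3$ and $x$ solves \eqref{CP}, then $\varphi(x(t))=o(1/t^2)$ and $\|\dot x(t)\|=o(1/t)$.
\end{thm}
\begin{proof}
In this proof the constants may depend on the trajectory. Let $x_\infty=\lim x(t)$. By Theorem~\ref{thm:principle}, $t^2D(t)$ converges and $\int_{\{M\le0\}}\|\dot x\|\,dt<\infty$. Since $\gamma>0$ and $\cE_{x_\infty}$ is bounded, \eqref{lyap} yields
\begin{equation}\label{wint}
\int_{t_0}^\infty t\|w\|^2dt<\infty.
\end{equation}
By Lemma~\ref{lem:window}, it suffices to prove that $t^2D(t)\to0$. Suppose that the limit is positive, and write $I=[T,2T]$. By \eqref{delta}, for large $T$,
\begin{equation}\label{lower}
\int_It\|\dot x\|^2dt\ge\frac{T^2}{2\alpha}\big(D(T)-D(2T)\big)\ge c.
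\end{equation}
Fix $\eps>0$, and put $\zeta=\eps/T^2$, $\cA=\{t\in I:M(t)\le\zeta\}$ and $r_T=\sup_{t\ge T}\|x(t)-x_\infty\|$. We estimate the integral in \eqref{lower} on $\cA$ and on $I\setminus\cA$.

\emph{The set $\cA$.} Let $t\in I$, and let $z$ lie in the convex hull of $x_\infty$ and $x(\cA\cap[t,2T])$. Then $\sigma(x(t),z)\ge M(t)-\zeta$, so $\dot\cE_z(t)\le2t\zeta+4\gamma r_T\|\dot x(t)\|$. The integral of this bound over $I$ is $3\eps+o(1)$ as $T\to\infty$. Moreover, $v$ is bounded, and $E_z=\lim H+o(1)$ on $I$, uniformly for $\|z-x_\infty\|\le r_T$. Lemma~\ref{lem:diss}, applied in the time $\tau$ with $Y_0=\{x_\infty\}$ and $d=r=2r_T$, gives
\begin{equation}\label{lowpart}
\int_\cA t\|\dot x\|^2dt\le C\eps+o(1),
\end{equation}
with $C$ independent of $\eps$.

\emph{The set $I\setminus\cA$.} The vector $B(t)=F(x(t))-F(x_\infty)-M(t)\mathbf1$ decreases to zero. Put $\Psi(T)=\sum_i\ln(B_i(T)+\eps/T^2)$. Since $\Psi(T)\ge m\ln\eps-2m\ln T$, there are infinitely many powers of two $T$ with
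\begin{equation}\label{good}
\Psi(T)-\Psi(2T)\le2m.
\end{equation}
Fix such a $T$, and sample $x,e,M$ on a uniform grid in $I$ of mesh $h$. By averaging over translations, we can choose the grid so that the sum of $h\|w\|$ over its points is at most $\int_I\|w\|\,dt$. Apply Lemma~\ref{lem:aligned} to the samples and let $h\to0$. Since $\dot x$ is uniformly continuous on $I$ and $I\setminus\cA$ is relatively open, we get, for every $\theta>0$,
\[
\int_{I\setminus\cA}\|\dot x\|\,dt\le\theta\int_I\|\dot x\|\,dt+A(n,\theta)\Big(\int_I\|w\|\,dt+(1+2m)r_T\Big).
\]
Here $t\|\dot x\|$ is bounded, and $\int_I\|w\|\,dt\to0$ by \eqref{wint}. As $\theta$ is arbitrary, $\int_{I\setminus\cA}t\|\dot x\|^2dt\to0$ along the values of $T$ in \eqref{good}.

Together with \eqref{lower} and \eqref{lowpart}, this gives $c\le C\eps$ for every $\eps>0$, a contradiction.
\end{proof}

\section{The discrete algorithm}\label{sec:alg}
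\subsection{Algorithm}
As in \cite{Yin}, let $x_1=x_0$ and $0<s<1/L$. For $k\ge1$, put $t_k=k+\alpha-1$, choose any $e_k\in\cN(x_k)$, and set
\begin{equation}\label{alg}
\left\{\begin{aligned}
\pi_k&=\big((k-1)\Delta_k-\gamma\|\Delta_k\|e_k\big)/t_k,&\quad y_k&=x_k+\pi_k,\\
g_k&=\proj_{s\cC(y_k)}(\pi_k),& x_{k+1}&=y_k-g_k.
\end{aligned}\right.
\end{equation}
The choice $e_k=u(x_k)/\|u(x_k)\|$ is \eqref{MFISC}. If $u(x_k)=0$, then $x_k$ is weakly Pareto optimal and that method stops. To have an infinite sequence, we take $e_k=0$ in this case.

\subsection{Convergence analysis}
Put $w_k=\Delta_k+\|\Delta_k\|e_k$ and $\delta_k=\|\Delta_k\|^2-\|\pi_k\|^2+(1-sL)\|g_k\|^2$. Since $\|e_k\|\le1$ and $k-1+\gamma=t_k-3$, we have $t_k^2\|\pi_k\|^2\le(t_k-3)^2\|\Delta_k\|^2-\gamma(k-1)\|w_k\|^2$. Therefore
\begin{equation}\label{deltak}
\delta_k\ge\frac{6t_k-9}{t_k^2}\|\Delta_k\|^2+\frac{\gamma(k-1)}{t_k^2}\|w_k\|^2+(1-sL)\|g_k\|^2.
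\end{equation}
Define
\begin{gather*}
D_k=\sum_{j\ge k}\delta_j,\qquad M_k=D_k-\|\Delta_k\|^2,\qquad H_k=\frac{t_k(t_k-1)}2D_k-(2k+\alpha-3)\|\Delta_k\|^2,\\
\cE_k(z)=H_k+2(k-1)\ip{\Delta_k}{x_k-z}+(\alpha-1)\|x_k-z\|^2.
\end{gather*}

\begin{lem}\label{lem:energyk}
We have $x_k\in\cL$ and $D_1<\infty$, and $2sF(x_k)-M_k\mathbf1$ is nonincreasing. For $l\ge k$,
\begin{equation}\label{futurek}
2s\,\sigma(x_k,x_l)\ge M_k-M_l,\qquad 2\ip{g_k}{x_k-x_l}\ge M_k-M_l.
\end{equation}
Moreover, $H_k\ge\frac18t_k(t_k-1)D_k$, and for every $z\in\R^n$,
\begin{gather}
M_k-2\ip{g_k}{x_k-z}\le M_l-2s\,\sigma(x_l,z)\qquad(l>k),\label{gk}\\
\cE_{k+1}(z)-\cE_k(z)\le t_k\big(M_k-2\ip{g_k}{x_k-z}\big)-2\gamma\|\Delta_k\|\ip{e_k}{x_k-z}-J_k,\label{lyapk}
\end{gather}
where $J_k=\gamma\|\Delta_k\|^2+\frac\gamma2(k-1)\|w_k\|^2+\frac12(1-sL)k^2\|g_k\|^2$.
\end{lem}
\begin{proof}
Write $g_k=s\sum_i\theta_i\nabla f_i(y_k)$ with $\theta$ in the unit simplex. Since $\Delta_{k+1}=\pi_k-g_k$, the projection satisfies $s\ip{\nabla f_i(y_k)}{\Delta_{k+1}}\le\ip{g_k}{\Delta_{k+1}}$ for all $i$. Convexity and the descent lemma give
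\begin{equation}\label{descent}
f_i(x_{k+1})-f_i(z)\le\ip{\nabla f_i(y_k)}{x_{k+1}-z}+\tfrac L2\|g_k\|^2.
\end{equation}
With $z=x_k$ we obtain
\begin{equation}\label{step}
2s\big(f_i(x_{k+1})-f_i(x_k)\big)\le2\ip{g_k}{\Delta_{k+1}}+sL\|g_k\|^2=\|\Delta_k\|^2-\|\Delta_{k+1}\|^2-\delta_k.
\end{equation}
Summing shows that $x_k\in\cL$ and $D_1<\infty$. The right-hand side of \eqref{step} equals $M_{k+1}-M_k$, which proves the monotonicity and the first inequality in \eqref{futurek}.

Averaging \eqref{descent} with the weights $\theta_i$ gives $2s\,\sigma(x_{k+1},z)\le2\ip{g_k}{x_k-z}+M_{k+1}-M_k$. This is \eqref{gk} for $l=k+1$, and monotonicity extends it to all $l>k$. Taking $z=x_l$ gives the second inequality in \eqref{futurek}, which is trivial for $l=k$.

By \eqref{deltak}, $\|\Delta_k\|^2\le t_k^2D_k/(6t_k-9)$. The bound on $H_k$ follows from $2k+\alpha-3\le2t_k-4$ and the elementary inequality $16t(t-2)\le3(t-1)(6t-9)$.

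Finally, $t_k\Delta_{k+1}-(k-1)\Delta_k=-t_kg_k-\gamma\|\Delta_k\|e_k$. Expanding around $x_k$ gives
\begin{align*}
\cE_{k+1}(z)-\cE_k(z)&=H_{k+1}-H_k+(2k+\alpha-1)\|\Delta_{k+1}\|^2-2\ip{t_kg_k+\gamma\|\Delta_k\|e_k}{x_k-z}\\
&=t_kM_k+(3t_k-\alpha-1)\|\Delta_k\|^2-\tfrac12t_k(t_k+1)\delta_k-2\ip{t_kg_k+\gamma\|\Delta_k\|e_k}{x_k-z}.
\end{align*}
After inserting \eqref{deltak}, the coefficient of $\|\Delta_k\|^2$ is $-\alpha+\frac12+\frac9{2t_k}\le-\gamma$. This proves \eqref{lyapk}.
\end{proof}

\begin{lem}\label{lem:windowk}
Let $k\ge12$ and $q=k\sqrt{D_{\lceil k/2\rceil}}$. Then $k\|\Delta_k\|\le Cq$ and $sk^2\varphi(x_k)\le Cq(q+R)$, where $C$ depends only on $\alpha$.
\end{lem}
\begin{proof}
By \eqref{deltak}, $\sum_{k/2\le j\le k}j\|\Delta_j\|^2\le Cq^2$. So $\sum_{k/2\le j\le k}\|\Delta_j\|\le Cq$, and there are indices $j_1\in[k/2,2k/3]$ and $j_2\in[5k/6,k]$ at which $j\|\Delta_j\|\le Cq$. Hence $|\cE_{j_1}(z)-\cE_{j_2}(z)|\le Cq(q+\|x_k-z\|)$. Sum \eqref{lyapk} over $j_1\le j<j_2$, and use \eqref{gk} with $l=k$. This gives
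\[
k^2\big(2s\,\sigma(x_k,z)+\|\Delta_k\|^2-D_k\big)\le Cq(q+\|x_k-z\|).
\]
Take $z=x_k$ for the first claim, and maximize over $z\in\cL$ for the second.
\end{proof}

\begin{thm}\label{thm:alg}
Let $\alpha\ge3$, and let $\{x_k\}$ be generated by \eqref{alg}. Then
\[
s\varphi(x_k)+\|x_k-x_{k-1}\|^2\le\min\{C_n,\ C\ln(2k)\}\frac{R^2}{k^2}\qquad(k\ge1),
\]
where $C$ depends only on $\alpha$, and $C_n$ only on $\alpha$, $sL$ and $n$. Moreover, $x_k$ converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{thm}
\begin{proof}
Lemma~\ref{lem:windowk} gives $M_k\to0$. So \eqref{futurek} remains true when $x_l$ is replaced by a limit point and $M_l$ by $0$. It follows that $D_1=M_1\le2s\varphi(x_0)\le R^2$. By \eqref{step}, also $\|\Delta_k\|^2\le R^2$. With Lemma~\ref{lem:merit}, this proves the stated bound for $k<12$.

\emph{Step 1: interpolation.} Put $\tau_1=0$ and $\tau_k-\tau_{k-1}=\ln\frac{k+\alpha-2}{k-1}$, so that $|\tau_k-(\alpha-1)\ln k|\le C$. Let $I_1=\{0\}$ and $I_k=(\tau_{k-1},\tau_k]$ for $k\ge2$. With $P_k=x_k+\frac{k-1}{\alpha-1}\Delta_k$, define on $I_k$
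\[
X(\tau)=P_k+e^{\tau_k-\tau}(x_k-P_k),\qquad v=P_k-X,\qquad H=\frac{\cE_k(X)}{\alpha-1}.
\]
The curve $X$ is continuous, and on $I_k$ it runs through the segment from $x_{k-1}$ to $x_k$ with $X'=v$. Since $\cE_k(z)-(\alpha-1)\|P_k-z\|^2$ does not depend on $z$, we have $E_z=\cE_k(z)/(\alpha-1)$ on $I_k$. Thus $E_z$ is a step function that jumps immediately after each $\tau_k$. On $I_k$ we also have $H_k\le(\alpha-1)H\le\frac12t_k(t_k-1)D_k$, and hence
\begin{equation}\label{compare}
ck^2D_k\le H\le Ck^2D_k,\qquad ck\|\Delta_k\|\le\|v\|\le Ck\|\Delta_k\|.
\end{equation}
Condition (H1) is clear for $k<12$. For $k\ge12$, Lemma~\ref{lem:windowk} gives $H+\|v\|^2\le Ck^2D_{\lceil k/2\rceil}$ on $I_k$, while $H\ge ck^2D_{\lceil k/2\rceil}$ on $I_j$ for $k/4\le j\le k/2$. So (H1) holds.

\emph{Step 2: the logarithmic bound.} Let $z$ be a limit point. In \eqref{lyapk}, substitute $\|\Delta_k\|e_k=w_k-\Delta_k$ and $2\ip{\Delta_k}{x_k-z}=\|x_k-z\|^2-\|x_{k-1}-z\|^2+\|\Delta_k\|^2$. For $k\ge2$ we obtain
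\[
\cE_{k+1}(z)-\gamma\|x_k-z\|^2\le\cE_k(z)-\gamma\|x_{k-1}-z\|^2+\frac{2\gamma R^2}{k-1}.
\]
Also $\cE_2(z)\le\cE_1(z)\le CR^2$. Hence $\cE_k(z)\le CR^2\ln(2k)$. By \eqref{av2}, (H1) and \eqref{compare},
\begin{equation}\label{apriori}
D_k+\|\Delta_k\|^2\le CR^2\ln(2k)/k^2.
\end{equation}
Lemma~\ref{lem:windowk} now gives the logarithmic estimate.

\emph{Step 3: choice of a threshold.} From here on, constants may also depend on $sL$. By \eqref{deltak}, $\sum_{k\ge N}\|g_k\|^2\le CD_N$ and $\sum_{N<k\le2N}\|\Delta_k\|^2\le CND_N$. The expression for $M_{k+1}-M_k$ in \eqref{step} and the Cauchy--Schwarz inequality give
\begin{equation}\label{var}
\sum_{N<k\le2N}|M_k-M_{k-1}|\le C\sqrt N\,D_N.
\end{equation}
Put $\rho_k=k^{9/4}M_k/R^2$. By \eqref{apriori} and \eqref{var}, $\sum_{N<k\le2N}|\rho_k-\rho_{k-1}|\le CN^{3/4}\ln(2N)$. Using \eqref{apriori} again and summing over $N=1,2,4,\dots$, we find
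\[
\int_0^1\sum_{k:\ \rho_k\le\vartheta<\rho_{k-1}}k^{1/5}\|\Delta_k\|\,d\vartheta\le\sum_{k\ge2}k^{1/5}\|\Delta_k\|\,|\rho_k-\rho_{k-1}|\le CR.
\]
Fix $\vartheta\in[0,1]$ for which the integrand is at most $CR$. Call $k$ \emph{low} if $\rho_k\le\vartheta$. Call $k\ge2$ an \emph{entry} if $k$ is low and $k-1$ is not. Then
\begin{equation}\label{entries}
\sum_{k\text{ entry}}k^{1/5}\|\Delta_k\|\le CR.
\end{equation}

\emph{Step 4: conditions {\rm(H2)} and {\rm(H3)}.} Let $\cB$ be the union of the intervals $[\tau_{k-1},\tau_k]$ for which $k-1$ and $k$ are both low. If $I_k$ meets $\cB$, then $D_k\le\|\Delta_k\|^2+R^2k^{-9/4}$. By \eqref{compare}, (H2) holds for large $\Gamma$.

Let $\tau_k<b$ and $z\in Z(b)$. Then $z$ lies in the closed convex hull of the limit points and the points $x_l$ with $l\ge k$ low. By \eqref{futurek},
\[
2\ip{g_k}{x_k-z}\ge M_k-\vartheta R^2k^{-9/4},\qquad 2s\,\sigma(x_k,z)\ge M_k-\vartheta R^2k^{-9/4}.
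\]
If $k$ is not low, the second inequality and \eqref{sign} give $\ip{e_k}{x_k-z}\ge0$. Thus \eqref{lyapk} implies
\begin{equation}\label{fejerk}
\cE_{k+1}(z)-\cE_k(z)+J_k\le t_kR^2k^{-9/4}+2\gamma1_{\{k\text{ low}\}}\|\Delta_k\|\,\|x_k-z\|.
\end{equation}
Let $\mu$ have mass $2\|\Delta_k\|$ at $\tau_k$ whenever $k-1$ and $k$ are both low. Let $\nu$ have mass $t_kR^2k^{-9/4}+2R\|\Delta_k\|1_{\{k\text{ entry}\}}$ at each $\tau_k$. If $k$ is the first index with $\tau_k\ge a$, then, using \eqref{entries},
\[
\mu([a,b))\le2\ell(a,b)+2\|\Delta_k\|,\qquad \nu([a,\infty))\le CR^2k^{-1/5}.
\]
Since $k\ge ce^{a/(\alpha-1)}$, \eqref{apriori} and \eqref{fejerk} show that (H3) holds for a constant $\Gamma$ depending only on $\alpha$ and $sL$.

By Theorem~\ref{thm:principle}, $k^2D_k\le C_nR^2$ and $x_k$ converges. Lemma~\ref{lem:windowk} and the lower semicontinuity of $\varphi$ finish the proof.
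\end{proof}

\begin{thm}\label{thm:alg-o}
If $\alpha>3$ and $\{x_k\}$ is generated by \eqref{alg}, then $\varphi(x_k)=o(1/k^2)$ and $\|x_k-x_{k-1}\|=o(1/k)$.
\end{thm}
\begin{proof}
The constants may now depend on the sequence. Let $x_\infty=\lim x_k$. Theorem~\ref{thm:principle} and \eqref{entries} give $\sum_{k\text{ low}}\|\Delta_k\|<\infty$. Summing \eqref{fejerk} with $z=x_\infty$ therefore yields
\begin{equation}\label{wsum}
\sum_kk\|w_k\|^2<\infty,\qquad\sum_kk^2\|g_k\|^2<\infty.
\end{equation}
Since $H_k$ converges and $k\|\Delta_k\|$ is bounded, $k^2D_k$ converges. By Lemma~\ref{lem:windowk}, it suffices to exclude a positive limit, so suppose that the limit is positive. From $\|\Delta_k-\pi_k\|\le C\|\Delta_k\|/k$ we get $\delta_k\le C\|\Delta_k\|^2/k+\|g_k\|^2$. With \eqref{wsum}, this shows that for large $N$,
\begin{equation}\label{lowerk}
\sum_{N<k\le2N}k\|\Delta_k\|^2\ge c.
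\end{equation}
Fix $\eps>0$, and put $\zeta=\eps/N^2$ and $r_N=\sup_{k\ge N}\|x_k-x_\infty\|$. Every index in \eqref{lowerk} belongs to at least one of three classes.

(a) \emph{$M_{k-1}\le2\zeta$ and $M_k\le2\zeta$.} Let $\cA$ be the union of the corresponding intervals $[\tau_{k-1},\tau_k]$. We apply Lemma~\ref{lem:diss} with $Y_0=\{x_\infty\}$ and $d=r=2r_N$. By \eqref{futurek} and \eqref{lyapk}, we can take for $\Theta$ the step function that increases by $2t_k\zeta+4\gamma r_N\|\Delta_k\|$ immediately after $\tau_k$. Its total increase on $[\tau_N,\tau_{2N}]$ is at most $C\eps+o(1)$. On this interval, $E_z=\lim H+o(1)$ uniformly for $\|z-x_\infty\|\le r_N$. Hence this class contributes at most $C\eps+o(1)$ to \eqref{lowerk}, with $C$ independent of $\eps$.

(b) \emph{$M_{k-1}>2\zeta$ and $M_k<\zeta$.} By \eqref{var}, there are at most $C\sqrt N/\eps$ such indices. Each contributes at most $C/N$, so the total is $o(1)$.

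(c) \emph{$M_k\ge\zeta$.} The vectors $B_k=2s(F(x_k)-F(x_\infty))-M_k\mathbf1$ decrease to zero. As in \eqref{good}, the function $\Psi(N)=\sum_i\ln(B_{N,i}+\eps/N^2)$ satisfies $\Psi(N)-\Psi(2N)\le2m$ for infinitely many $N$. For these $N$, apply Lemma~\ref{lem:aligned} to $2sF$ and $x_N,\dots,x_{2N}$. It bounds the sum of $\|\Delta_k\|$ over this class by
\[
C\theta+A(n,\theta)\Big(\sum_{N<k\le2N}\|w_k\|+(1+2m)r_N\Big).
\]
The bracket tends to zero by \eqref{wsum}, and $\theta>0$ is arbitrary. Since $k\|\Delta_k\|$ is bounded, this class contributes $o(1)$ along these $N$.

Thus $c\le C\eps$ for every $\eps>0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:sharp}
The uniform bound of Theorem~\ref{thm:alg} has the exact order in $k$. Fix $k$ with $k^2\ge1/(sL)$, and let $m=n=1$, $x_0=R/2$ and $a=R/(4sk^2)$. Let $f(x)=Lx^2/2$ for $|x|\le a/L$, and $f(x)=a|x|-a^2/(2L)$ otherwise. Then $|\Delta_{j+1}|\le|\Delta_j|+sa$, so $x_k\ge R/2-sak^2/2=3R/8$. Consequently $\varphi(x_k)\ge aR/4=R^2/(16sk^2)$.
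\end{remark}

\section{Conclusion}
The normalized gradient correction preserves the asymptotic guarantees of multiobjective Nesterov acceleration in $\R^n$. The flow \eqref{MAVNG} and the method \eqref{MFISC} converge to weakly Pareto optimal solutions at the rates $O(1/t^2)$ and $O(1/k^2)$, and at little-$o$ rates when $\alpha>3$. The constants $C_n$ produced by our proof grow very quickly with $n$. We do not know whether the logarithm can be removed with a constant independent of the dimension.

\appendix
\section{Auxiliary lemmas}\label{app:aux}
Successive projections onto nested convex sets trace a path of length at most $C_n$ times the diameter \cite{MP,ABCGL}. The first lemma extends this fact to arbitrary points of the sets.

\begin{lem}\label{lem:cuts}
For every $\theta>0$ there is a constant $A=A(n,\theta)$ with the following property. If $K_0\supset\dots\supset K_N$ are nonempty compact convex subsets of $\R^n$ and $y_j\in K_j$ for $j<N$, then
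\[
\sum_{j=0}^{N-1}\dist(y_j,K_{j+1})\le\theta\sum_{j=1}^{N-1}\|y_j-y_{j-1}\|+A\diam K_0.
\]
\end{lem}
\begin{proof}
Write $\Lambda=\sum_j\|y_j-y_{j-1}\|$ and $\rho=\diam K_0$, and let $h_j$ be the support function of $K_j$. A \emph{$k$-slice} is a subset $Q$ of $[-1,1]^n$ obtained by fixing $n-k$ coordinates. Put
\[
\phi^Q_j(y)=\max_{\xi\in Q}\big(\ip\xi y-h_j(\xi)\big),\qquad S(Q)=\sum_{j=0}^{N-1}\big(\phi_{j+1}^Q(y_j)-\phi_j^Q(y_j)\big).
\]
The functions $\phi_j^Q$ are convex and nondecreasing in $j$, and $|\phi_j^Q|\le\sqrt n\rho$ on $K_0$. For $Q=[-1,1]^n$, $\phi^Q_j$ is the $\ell^1$ distance to $K_j$. It therefore suffices to prove, by induction on $k$, that
\[
S(Q)\le\theta\Lambda+A_k(\theta)\rho\qquad\text{for all $k$-slices $Q$ and all }\theta>0.
\]
For $Q=\{\xi\}$ we have $S(Q)=h_0(\xi)-h_N(\xi)\le\sqrt n\rho$.

Let $k\ge1$. Divide $Q$ into cubes of side $1/p$, where $p=\lceil2\sqrt n/\theta\rceil$. The union of their relative boundaries is the union of $(k-1)$-slices $Q_1,\dots,Q_P$, where $P=k(2p+1)$. Put $\psi_j=\max_i\phi_j^{Q_i}$.

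Fix $y$. Let $\xi$ maximize the concave function $\ip\cdot y-h_j$ over $Q$, and let $\xi'$ maximize it over $\bigcup_iQ_i$. The segment $[\xi,\xi']$ meets the relative boundary of a small cube containing $\xi$. By concavity, the meeting point is also a maximizer over $\bigcup_iQ_i$. Hence $\|\nabla\phi_j^Q-\nabla\psi_j\|\le\sqrt n/p$ wherever both gradients exist, which is almost everywhere. So $\chi_j=\phi_j^Q-\psi_j$ is $\theta/2$-Lipschitz.

Since $0\le\chi_j\le2\sqrt n\rho$ on $K_0$, summation by parts gives
\[
\sum_{j=0}^{N-1}(\chi_{j+1}-\chi_j)(y_j)=\chi_N(y_{N-1})-\chi_0(y_0)+\sum_{j=1}^{N-1}\big(\chi_j(y_{j-1})-\chi_j(y_j)\big)\le2\sqrt n\rho+\frac\theta2\Lambda.
\]
Monotonicity in $j$ gives $\psi_{j+1}-\psi_j\le\sum_i(\phi_{j+1}^{Q_i}-\phi_j^{Q_i})$. Therefore $S(Q)\le2\sqrt n\rho+\frac\theta2\Lambda+\sum_iS(Q_i)$. Now apply the induction hypothesis with $\theta/(2P)$.
\end{proof}

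Call a point $\xi$ of a convex set $K$ \emph{$c$-central} if $\xi-c(y-\xi)\in K$ for all $y\in K$. The next lemma selects central points that move little. Recursion on hyperplane sections is a known device for chasing nested convex bodies; see \cite{BBEKU}.

\begin{lem}\label{lem:central}
There are $c\in(0,\frac12]$ and $A$, depending only on $n$, with the following property. Let $K_0\supset\dots\supset K_N$ be nonempty compact convex subsets of $\R^n$, and suppose that every point of $K_0$ is within distance $d$ of $K_N$. Then there are $c$-central points $\xi_j\in K_j$ with $\sum_j\|\xi_{j+1}-\xi_j\|\le Ad$.
\end{lem}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $c',A'$ be the constants in dimension $n-1$. We divide the indices into consecutive phases.

Suppose that a phase starts at $a$. Choose a coordinate in which $K_a$ is widest, and translate so that its projection on this coordinate is $[0,W]$. Then $\diam K_a\le\sqrt nW$. If $W=0$, all remaining sets are the same point, which we select. Otherwise, the phase consists of the indices $a\le j\le b$ for which the projection of $K_j$ contains $[W/4,3W/4]$. Let $\Pi$ be the hyperplane on which the coordinate equals $W/2$.

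Let $y\in K_a\cap\Pi$. Choose $y'\in K_b$ with $\|y-y'\|\le d$, and $y''\in K_b$ at distance $W/4$ from $\Pi$ on the side opposite to $y'$. The segment $[y',y'']$ meets $\Pi$ within distance $(4d/W)\sqrt nW$ of $y'$. So $y$ is within distance
\[
d'=\min\{\sqrt nW,\ (1+4\sqrt n)d\}
\]
of $K_b\cap\Pi$. The induction hypothesis gives $c'$-central points $\xi_j$ of $K_j\cap\Pi$, for $a\le j\le b$, with total movement at most $A'd'$.

These points are $c'/5$-central in $K_j$. To see this, move the origin to $\xi_j$ and let $y\in K_j$. Choose $y''\in K_j$ at distance $W/4$ from $\Pi$ on the side opposite to $y$. Then $\bar y=\lambda y+(1-\lambda)y''\in\Pi$ for some $\lambda\in[\frac13,1]$, and $-c'\bar y\in K_j$. Hence $K_j$ contains
\[
\frac{-c'\bar y+c'(1-\lambda)y''}{1+c'(1-\lambda)}=-\frac{c'\lambda}{1+c'(1-\lambda)}\,y,
\]
and the last fraction is at least $c'/5$.

If the phase is not the last, its movement, including the step to the next phase, is at most $(A'+1)\sqrt nW$. In that case the sum of the $n$ coordinate widths drops by at least $W/4$ from $K_a$ to $K_{b+1}$. The total drop of this sum is at most $2nd$. The last phase contributes at most $A'(1+4\sqrt n)d$. This proves the bound.
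\end{proof}

As a consequence, a fixed fraction of the motion of a sequence can be reproduced inside the convex hull of its strict future.

\begin{lem}\label{lem:shadow}
There are $\kappa\in(0,\frac14]$ and $C_n$, depending only on $n$, with the following property. Let $Y_0\subset\R^n$ be nonempty, compact and convex, and let $\dist(y_j,Y_0)\le d$ for $0\le j\le N$. Then there are $z_j\in\conv(Y_0\cup\{y_l:l>j\})$, $0\le j\le N$, with
\[
\sum_{j=0}^{N-1}\|z_{j+1}-z_j-\kappa(y_{j+1}-y_j)\|\le C_nd.
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:central} to $K_j=\conv(Y_0\cup\{y_l:l\ge j\})$, $0\le j\le N+1$. Let $j\le N$. By centrality, $\xi_j\in\frac c{1+c}y_j+\frac1{1+c}K_j$. Hence $\xi_j=\lambda y_j+(1-\lambda)y'$ with $y'\in K_{j+1}$ and $\lambda\ge\frac c{1+c}$. Equivalently, $y_j-\xi_j=-\rho_j(y'-\xi_j)$ with $0\le\rho_j\le1/c$. The point
\[
z_j=\xi_{j+1}-c^2\rho_j(y'-\xi_{j+1})=c^2y_j+\xi_{j+1}-c^2\xi_j+c^2\rho_j(\xi_{j+1}-\xi_j)
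\]
belongs to $K_{j+1}$ because $\xi_{j+1}$ is $c$-central. The claim follows with $\kappa=c^2$ and $C_n=4A$.
\end{proof}

The last lemma bounds the length of a sequence whose steps are nearly opposite to admissible corrections.

\begin{lem}\label{lem:aligned}
Let $x_0,\dots,x_N$ be any points within distance $r$ of a point $\bar x$. Suppose that, for some real numbers $M_k$, the vectors $B_k=F(x_k)-F(\bar x)-M_k\mathbf1$ are nonnegative and nonincreasing. Let $e_k\in\cN(x_k)$ and $\zeta>0$, and put
\[
\Delta_k=x_k-x_{k-1},\qquad w_k=\Delta_k+\|\Delta_k\|e_k,\qquad\Phi_k=\sum_{i=1}^m\ln(B_{k,i}+\zeta).
\]
Then, for every $\theta>0$,
\[
\sum_{k\ge1:\ M_k\ge\zeta}\|\Delta_k\|\le\theta\sum_{k=1}^N\|\Delta_k\|+A(n,\theta)\Big(\sum_{k=1}^N\|w_k\|+r(1+\Phi_0-\Phi_N)\Big).
\]
\end{lem}
\begin{proof}
The sequence $\omega_k=\sum_{j=1}^k\|w_j\|-r\Phi_k$ is nondecreasing. Let $1\le k\le l$ with $M_k\ge\zeta$, and let $j_0$ be the last index in $[k,l]$ with $M_{j_0}\le M_k$. Put
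\[
\lambda=\min_i\frac{B_{l,i}+M_k}{B_{k,i}+M_k}\in(0,1],\qquad z=\lambda x_{j_0}+(1-\lambda)\bar x.
\]
Then $1-\lambda\le-\ln\lambda\le\Phi_k-\Phi_l$. By convexity,
\[
F(z)-F(\bar x)\le\lambda(B_k+M_k\mathbf1)\le B_l+M_k\mathbf1.
\]
So $F(z)\le F(x_j)$, and thus $\ip{e_j}{x_j-z}\ge0$, for $j=k$ and for $j_0<j\le l$. For the latter indices,
\[
\|x_j-z\|\le\big\|x_j+\|\Delta_j\|e_j-z\big\|\le\|x_{j-1}-z\|+\|w_j\|.
\]
Since $\|x_{j_0}-z\|\le(1-\lambda)r$, we obtain $\ip{e_k}{x_l-x_k}\le\|x_l-z\|\le\omega_l-\omega_k$.

Taking the inner product of $w_k$ with $\Delta_k$ shows that $\ip{e_k}{\Delta_k}\le\|w_k\|-\|\Delta_k\|$. The points $y_j=(x_j,\omega_j)\in\R^{n+1}$ therefore satisfy
\[
\ip{(e_k,-1)}{y_{k-1}-y_l}\ge\|\Delta_k\|-\|w_k\|+\omega_k-\omega_{k-1}\ge\|\Delta_k\|\qquad(l\ge k).
\]
With $K_j=\conv\{y_l:l\ge j\}$, this gives $\dist(y_{k-1},K_k)\ge\|\Delta_k\|/\sqrt2$ whenever $M_k\ge\zeta$. The path $(y_j)$ has length at most $\sum_k\|\Delta_k\|+\omega_N-\omega_0$, and $\diam K_0\le2r+\omega_N-\omega_0$. Apply Lemma~\ref{lem:cuts} in $\R^{n+1}$ with $\theta/\sqrt2$.
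\end{proof}

\section{Proof of Theorem~\ref{thm:principle}}\label{app:principle}
We use the notation of Section~\ref{sec:principle}. The first lemma says that the curve loses energy when it moves through points that were valid anchors at all earlier times. It does not require (H1)--(H3).

\begin{lem}\label{lem:diss}
Let $\cA\subset[0,\infty)$ be compact, with minimum $a$ and maximum $b$. Let $Y_0$ be nonempty, compact and convex, and put $Y(\tau)=\conv\big(Y_0\cup X(\cA\cap[\tau,b])\big)$. Suppose that
\[
\|v\|\le V\text{ on }[a,b],\qquad\diam Y(a)\le r,\qquad\dist(X,Y_0)\le d\le r\text{ on }\cA.
\]
Suppose also that there is a nondecreasing function $\Theta$ such that $E_z-\Theta$ is nonincreasing on $[a,\tau]$ whenever $\tau\in[a,b]$ and $z\in Y(\tau)$. Then, with $\kappa$ from Lemma~\ref{lem:shadow},
\[
\kappa\int_\cA\|v\|^2d\tau\le\max_{z,z'\in Y(a)}\big(E_z(a)-E_{z'}(b)\big)+\Theta(b)-\Theta(a)+C_n(Vd+r^2).
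\]
\end{lem}
\begin{proof}
Choose times $a=\tau_0<\dots<\tau_N=b$ in $\cA$, and put $y_j=X(\tau_j)$, $\Delta_j=y_{j+1}-y_j$ and $\lambda_j=\lambda(\tau_j,\tau_{j+1})$. Since $\lambda_j\ge\frac12\min\{1,\tau_{j+1}-\tau_j\}$, we have $\|\Delta_j\|/\lambda_j\le2\max\{V,r\}$. Lemma~\ref{lem:shadow} gives points with $z_j,z_{j+1}\in Y(\tau_{j+1})$ and
\[
z_{j+1}-z_j=\kappa\Delta_j+\xi_j,\qquad\sum_j\|\xi_j\|\le C_nd.
\]
The quantity $E_z-\|X+v-z\|^2$ does not depend on $z$, and $[X+v]_{\tau_j}^{\tau_{j+1}}=y_j+\Delta_j/\lambda_j$. Compare $E_{z_j}-\Theta$ at $\tau_j$, and $E_{z_{j+1}}-\Theta$ at $\tau_{j+1}$, with their means over $[\tau_j,\tau_{j+1}]$. With $\chi_j=y_j-z_j$, this gives
\begin{align*}
&E_{z_j}(\tau_j)-E_{z_{j+1}}(\tau_{j+1})+\Theta(\tau_{j+1})-\Theta(\tau_j)\ge[E_{z_j}-E_{z_{j+1}}]_{\tau_j}^{\tau_{j+1}}\\
&\qquad=\Big(\frac2{\lambda_j}-1\Big)\ip{\Delta_j}{z_{j+1}-z_j}+\ip{\chi_j+\chi_{j+1}}{z_{j+1}-z_j}.
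\end{align*}
Sum over $j$. The first terms on the right sum to at least $\kappa\sum_j\|\Delta_j\|^2/\lambda_j-C_n(V+r)d$. For the second terms, use $(1-\kappa)(z_{j+1}-z_j)=\kappa(\chi_{j+1}-\chi_j)+\xi_j$ and $\|\chi_j\|\le r$. They telescope up to an error $C_nrd$, so their sum is at least $-C_nr^2$.

Since $\lambda_j\le\tau_{j+1}-\tau_j$, we have proved the claim with $\sum_j\|\Delta_j\|^2/(\tau_{j+1}-\tau_j)$ in place of the integral. Let the finite set of times increase to a dense subset of $\cA$. Almost every point of $\cA$ is a two-sided accumulation point of $\cA$ at which $X'=v$. At such points the difference quotients converge to $v$. Fatou's lemma completes the proof.
\end{proof}

From now on, (H1)--(H3) hold, and $c,C$ depend only on $n$ and $\Gamma$. Put $q=\max\{H,G/2\}^{1/2}>0$.

\begin{lem}\label{lem:block}
There is $\eps\in(0,1)$, depending only on $n$ and $\Gamma$, with the following property. Let $a<b$ belong to $\cB$ and satisfy $\ell(a,b)=\eps q(a)$. Put
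\[
d=\eta(a)+\max_{\tau\in\cB\cap[a,b]}\dist(X(\tau),Z(b)).
\]
Then $b-a\ge c\eps$, $\|X-X(a)\|\le C(q(a)+d)$ on $[a,b]$, and
\[
q(b)\le(1-\eps^2/2)\,q(a)+C\eps^{-2}d.
\]
\end{lem}
\begin{proof}
The constants below do not depend on $\eps$. By scaling, we may assume that $q(a)=1$. By (H1), $G'=H-G\le\Gamma G$ almost everywhere. So $\|v\|\le C$ on $[a,a+1]$, which gives $b-a\ge c\eps$.

\emph{Step 1: rough bounds.} Let $z=\proj_{Z(b)}(X(a))$ and $\rho=\max_{[a,b]}\|X-z\|$. By (H3), on $[a,b]$ we have
\[
E_z\le U:=1+Cd+2d^2+(\Gamma\eps+d)\rho.
\]
With $\lambda=\lambda(a,\tau)$, identity \eqref{av2} gives
\begin{equation}\label{rough}
G(\tau)+\|X(\tau)-z\|^2\le(1-\lambda)(2+d^2)+\lambda U.
\end{equation}
Hence $\rho^2\le2+d^2+U$, and so $\rho\le C(1+d)$. By \eqref{rough} and (H1), also $q+\|v\|\le C(1+d)$ on $[a,b]$. This proves the second claim, and the third one if $d\ge\eps^2$.

Assume from now on that $d\le\eps^2$. Then $\|v\|\le C$ on $[a,b]$ and $U\le1+C\eps$. Since $\lambda(a,b)\ge c\eps$, \eqref{rough} gives $G(b)/2\le1-\eps^2$ for small $\eps$. It remains to prove that $H(b)\le1-\eps^2$. Suppose instead that $H(b)>1-\eps^2$.

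\emph{Step 2: $H$ is almost constant on $\cA:=\cB\cap[a,b]$.} Put
\[
r=\diam X(\cA),\qquad Y_0=\conv\proj_{Z(b)}(X(\cA)),\qquad Y=\conv(Y_0\cup X(\cA)).
\]
Then $\diam Y\le r+2d$, and every point of $Y$ is within distance $d$ of $Y_0\subset Z(b)$. By Step 1, $E_z(\tau)$ is $C$-Lipschitz in $z\in Y$ for $\tau\in[a,b]$. Thus (H3) implies
\begin{equation}\label{almost}
E_z(\tau')\le E_z(\tau)+\omega\qquad(z\in Y,\ a\le\tau\le\tau'\le b),
\end{equation}
where $\omega=C\eps(r+\eps)$. Let $\tau<\tau'$ belong to $\cA$. Use \eqref{almost} and \eqref{av1}, first with $z=X(\tau')$ and then with $z=X(\tau)$. This gives
\[
H(\tau')-\omega\le[H]_\tau^{\tau'}\le H(\tau)+\omega-\frac{\|X(\tau')-X(\tau)\|^2}{\lambda(\tau,\tau')}.
\]
Since $H(a)\le1$ and $H(b)>1-\eps^2$, it follows that $|H-1|\le C\omega$ on $\cA$, and then that $r^2\le C\omega$. Hence $r\le C\eps$ and $\omega\le C\eps^2$. For $\tau<\tau'$ in $\cA$ we conclude that
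\begin{equation}\label{flat}
\sup_\cA|H-1|+\big|[H]_\tau^{\tau'}-1\big|+\frac{\|X(\tau')-X(\tau)\|^2}{\lambda(\tau,\tau')}\le C\eps^2.
\end{equation}

\emph{Step 3: little energy is lost.} Choose $a'<b'$ in $\cA$ with $\ell(a,a')=\ell(a',b')=\ell(b',b)=\eps/3$. As $v$ is bounded, $\lambda(a,a')\ge c\eps$ and $\lambda(b',b)\ge c\eps$. For $z\in Y$, \eqref{av1} reads
\[
[E_z]_a^{a'}=[H]_a^{a'}+\|X(a)-z\|^2+\frac{\|X(a')-z\|^2-\|X(a)-z\|^2}{\lambda(a,a')}.
\]
By \eqref{flat} and $\diam Y\le C\eps$, the last term has absolute value at most $C\eps^2/\sqrt{\lambda(a,a')}\le C\eps^{3/2}$. So $|[E_z]_a^{a'}-1|\le C\eps^{3/2}$, and the same bound holds for the mean over $[b',b]$. Now \eqref{almost} gives
\begin{equation}\label{little}
E_z(a')\le1+C\eps^{3/2},\qquad E_z(b')\ge1-C\eps^{3/2}\qquad(z\in Y).
\end{equation}

\emph{Step 4: contradiction.} Apply Lemma~\ref{lem:diss} to $\cB\cap[a',b']$ and $Y_0$. The sets $Y(\tau)$ of that lemma lie in $Y\cap Z(\tau)$. By (H3), we may take $\Theta(\tau)=\mu([a,\tau))\diam Y+\nu([a,\tau))$, which is at most $C\eps^2$ on $[a,b]$. With \eqref{little}, the lemma gives
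\[
\int_{\cB\cap[a',b']}\|v\|^2d\tau\le C\eps^{3/2}.
\]
On the other hand, (H2), \eqref{flat} and $\eta(a)\le\eps^2$ show that $\|v\|\ge c$ on $\cA$ when $\eps$ is small. The integral is therefore at least $c\,\ell(a',b')=c\eps/3$. This is impossible for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:principle}]
Fix $\eps$ as in Lemma~\ref{lem:block}, and absorb it into the constants. We first bound $\ell(0,\infty)$, assuming that $\cB\ne\emptyset$.

Let $a_0=\min\cB$. Since $\mu([0,a_0))=0$, (H1) and (H3) give $E_{X(a_0)}\le CR^2$ on $[0,a_0]$. By \eqref{av2} and (H1), $q(a_0)\le CR$.

Write $q_j=q(a_j)$. As long as $\ell(a_j,\infty)>\eps q_j$, let $a_{j+1}$ be the first time with $\ell(a_j,a_{j+1})=\eps q_j$. It belongs to $\cB$, because $\cB$ is closed. The quantity $d$ of Lemma~\ref{lem:block} for $[a_j,a_{j+1}]$ has the form
\[
d_j=\eta(a_j)+\dist(y_j,Z(a_{j+1})),\qquad y_j\in X(\cB\cap[a_j,a_{j+1}])\subset Z(a_j).
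\]
Suppose that $a_N$ is defined, and put $S=\sum_{j<N}d_j$. Summing the three conclusions of Lemma~\ref{lem:block} gives
\[
\sum_{j<N}\eta(a_j)\le CR,\qquad\sum_{j\le N}q_j\le C(R+S),\qquad\sum_{0<j<N}\|y_j-y_{j-1}\|\le C(R+S).
\]
Lemma~\ref{lem:cuts}, with $K_j=Z(a_j)$, now yields
\[
S\le CR+\theta C(R+S)+A(n,\theta)R.
\]
Choosing $\theta=1/(2C)$, we get $S\le CR$, and then $\sum_{j\le N}q_j\le CR$, with constants independent of $N$. If the construction stops at $a_N$, then $\ell(0,\infty)\le\eps\sum_{j\le N}q_j$. Otherwise $a_j\to\infty$ and $\ell(0,\infty)=\eps\sum_jq_j$. In both cases $\ell(0,\infty)\le CR$.

It follows that $\mu$ has mass at most $CR$. Let $z$ be a limit point of $X$. By (H3), the function
\[
\tau\mapsto E_z(\tau)+R\,\mu([\tau,\infty))+\nu([\tau,\infty))
\]
is nonincreasing. Hence $E_z\le CR^2$, and \eqref{av2} and (H1) give $H+\|v\|^2\le CR^2$. So $E_z$ is bounded below and converges. By \eqref{av2}, $G+\|X-z\|^2$ converges too.

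We finish by comparing two limit points, as in \cite{JR,BFN,YinPoint}. If $z$ and $z'$ are limit points, then $\|X-z\|^2-\|X-z'\|^2$ converges, and its limit equals both $\|z-z'\|^2$ and $-\|z-z'\|^2$. Thus $z=z'$ and $X(\tau)\to z$. Since $v$ is bounded, $E_z-H\to0$, so $H$ converges.
\end{proof}

\end{document}
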